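# The Size of Convex Relaxations for Metric Minimum Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear and semidefinite relaxations of Metric MIN-BISECTION and MAX-CUT whose constraints do not depend on the distances. On $n$ points, the smallest one with relative error $\epsilon$ has size $2^{\Theta(\min(n,1/\epsilon^2))}$, up to a factor polynomial in $n$. No complexity assumption is used. For $\ell_p$ metrics of unrestricted dimension, in the worst case over $n$, the exponent 2 of $1/\epsilon$ drops to 1 if $1\le p\le2$ and lies in $[2p/(p+2),2)$ if $2<p<\infty$. For $p$-th powers of $\ell_p$ distances, $p>2$, it is exactly $2p/(p+2)$.

## 1 Introduction

Metric MIN-BISECTION asks for a split of a finite metric space into two halves with the least total distance between them. Fernandez de la Vega, Karpinski and Kenyon [FKK04] gave two approximation schemes for it, which also apply to Metric MAX-CUT. Both pay a factor $2^{O(1/\epsilon^2)}$, the second by solving that many small linear programs. They asked whether the running times can be improved, and how far their linearization method extends.

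Here we show that this factor cannot be improved by any linear or semidefinite relaxation. As usual for extended formulations, the constraints may depend arbitrarily on $n$ and $\epsilon$, and the distances enter through the objective. Thus we bound size, not running time. The programs of [FKK04] do have distances in their constraints, but we show that one program without them achieves the same bound.

We also show that the exponent depends on the geometry. In the table, a lower exponent $\beta$ means that semidefinite relaxations need size $2^{\Omega(\epsilon^{-\beta})}$ for some $n=\Theta(\epsilon^{-\beta})$. In the first row this holds for all larger $n$ too. An upper exponent $\beta$ means that a linear program of size $n^{O(1)}2^{O(\epsilon^{-\beta})}$ suffices for every $n$. A single family of programs gives all four upper bounds.

| Distances | Lower exponent | Upper exponent |
|---|---|---|
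| all metrics | $2$ | $2$ |
| $\ell_p$ metrics, $1\le p\le 2$ | $1$ | $1$ |
| $\ell_p$ metrics, $2<p<\infty$ | $2p/(p+2)$ | some $\beta'(p)<2$ |
| $p$-th powers of $\ell_p$ metrics, $2<p<\infty$ | $2p/(p+2)$ | $2p/(p+2)$ |

Two bodies of work are closest to ours. The first concerns lower bounds at constant accuracy. Lee, Raghavendra and Steurer [LRS15] proved superpolynomial bounds on semidefinite relaxations of constraint satisfaction problems. Kothari and Lin [KL26] recently obtained exponential ones (see also [E26, OAI26]). Our starting point, Lemma 6, is a bound of this kind. We prove it in the form we need and claim no priority for it. Used directly, a hard sparse instance gives at best $2^{\Omega(1/\epsilon)}$.

The second concerns upper bounds. Sherali–Adams relaxations give approximation schemes for dense and metric problems [FK07, YZ14], of size $n^{O(1/\epsilon^2)}$ for Metric MAX-CUT. We borrow the analysis of conditional covariances, and the idea of using only a small part of a hierarchy, from [BRS11, GS12]. The quantity $1/\epsilon^2$ also governs sample complexity [BK26] and query complexity [GHP26], but those results do not show that a cost exponential in it is needed.

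Section 2 collects definitions and lemmas. Section 3 proves the lower bound for general metrics, and Section 4 the upper bound. Section 5 treats $\ell_p$, and Section 6 treats unequal parts.

We write $V$ for the set of $n$ points, $D=(d(u,v))$ for the distance matrix, and $W=\sum_{u,v}d(u,v)$. Except in statements about $(k,n-k)$ partitions, $n$ is even. For matrices, $\|\cdot\|$ is the operator norm, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $J$ is the all-ones matrix. A *sign matrix* is symmetric, with zero diagonal and entries $\pm1$ elsewhere. The letters $c,C$ denote small and large positive constants.

## 2 Preliminary Results

### 2.1 Relaxations

A cut $\xi\in\{\pm1\}^V$ is represented by $Y=\xi\xi^T$, and has value
$$\mathrm{COST}(Y)=\tfrac14\langle D,J-Y\rangle .$$
A *relaxation* is a convex set $Q$ of symmetric matrices with unit diagonal that contains all feasible cuts. It has *size* at most $R$ if it is an affine image of an affine section of the cone of positive semidefinite (psd) matrices of order $R$. This includes projections of polytopes defined by $R$ inequalities.

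We call $Q$ *$\epsilon$-accurate* on a class of instances if, for each of them, the optimum of COST over $Q$ is within $\epsilon\,\mathrm{OPT}$ of the true optimum OPT.

A *psd factorization of order $R$* of a matrix $\mathcal S$ is a representation $\mathcal S(b,x)=\operatorname{tr}F(b)G(x)$ by psd matrices of order $R$.

**Proposition 1** *(a)* ([FMP+12, GPT13]) *Let $Q$ have size $R$, let $Y_x\in Q$, and let the affine functions $f_b$ be nonnegative on $Q$. Then $(f_b(Y_x))$ has a psd factorization of order $R+1$.*

*(b)* ([BDP15]) *If a matrix with entries in $[0,\Lambda]$ has a psd factorization of order $R$, it has one of that order whose factors all have norm at most $\sqrt{R\Lambda}$.*

### 2.2 First attempt

Take a hard graph of bounded degree on $n$ vertices. Let $Z$ be a small constant multiple of its adjacency matrix, and put $d(u,v)=1-Z_{uv}$. All bisections have value $\Theta(n^2)$, and any two differ by $O(n)$. So the instance is hard only for $\epsilon=O(1/n)$, which gives exponent 1.

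No better analysis can help. These are $\ell_1$ metrics by Lemma 2 below, and for $\ell_1$ the exponent really is 1. We need bounded distances together with a gap of order $n^{3/2}$.

### 2.3 Metric lemmas

All our distances satisfy $d(u,v)\le\kappa(d(u,z)+d(z,v))$, with $\kappa=1$ for metrics and $\kappa=2^{p-1}$ for their $p$-th powers.

**Lemma 1** ([FKK04] for $\kappa=1$) *Every bisection has value at least $W/(4\kappa+2)$.*

**Proof:** Sum the inequality over $u,v$ in one half and $z$ in the other. The ordered pairs inside each half then have total distance at most $2\kappa$ times the value. ∎

**Lemma 2** *Let $Z$ be symmetric with zero diagonal and $\|Z\|\le1/2$. For every $p\ge1$ there are points $g_u\in\ell_p$ with $\|g_u-g_v\|_p^p=1-Z_{uv}$ for $u\ne v$.*

**Proof:** We use a device of Krivine [K79]. The operator norm is submultiplicative for entrywise products. So the entrywise sine $\sin(\pi Z/2)$ has norm at most $\sinh(\pi/4)<1$. Let $\xi$ be the vector of signs of a centered Gaussian vector with covariance $I+\sin(\pi Z/2)$. Then $\mathbb E\xi_u\xi_v=Z_{uv}$, and so $\mathbb E|\xi_u-\xi_v|^p=2^{p-1}(1-Z_{uv})$. The $\xi_u$ live on a finite probability space, and rescaling them gives the points. ∎

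The next construction perturbs the unit vectors, as is done for equilateral sets in [SV08]. Lemma 2 lets us cancel the resulting error exactly.

**Lemma 3** *Fix $p\ge1$ and $C\ge1$, and let $A$ be a sign matrix with $\|A\|\le C\sqrt n$. There are $n$ points in $\ell_p$ whose distances are proportional to $1+\lambda A_{uv}$, where $1>\lambda=\Omega(n^{-1/\max(p,2)})$. The same holds for the $p$-th powers of the distances.*

**Proof:** It suffices to make the $p$-th powers take two positive values according to the sign of $A_{uv}$, with ratio $1+\Omega(n^{-1/\max(p,2)})$. For $p\le2$, apply Lemma 2 to $Z=-A/(2C\sqrt n)$.

For $p>2$, let $\delta=n^{-1/p}/2$ and $f_u=e_u-\delta Ae_u$, where $e_u$ is a unit vector. For $u\neq v$,
$$\|f_u-f_v\|_p^p=2(1+\delta A_{uv})^p+\frac{n-2-(A^2)_{uv}}{2n}.$$
The matrix $Z=((n-1)I-A^2)/(2C^2n)$ satisfies the hypotheses of Lemma 2. So we can append coordinates that add $C^2(1-Z_{uv})=C^2+(A^2)_{uv}/(2n)$. The total is $2(1+\delta A_{uv})^p+C^2+(n-2)/(2n)$, as required. ∎

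### 2.4 Probabilistic lemmas

For $v\in\mathbb R^N$, let $\phi(v)=\mathbb E|\gamma\cdot v|$ with $\gamma$ uniform in $\{\pm1\}^N$. We use the following standard facts.

**Proposition 2** *(a)* (Khintchine's inequality and the $L^1$ Berry–Esseen bound; see [LT91, CGS11]) *We have $\phi(v)\ge\|v\|_2/\sqrt2$ and $\bigl|\phi(v)-\sqrt{2/\pi}\,\|v\|_2\bigr|\le3\|v\|_\infty$.*

*(b)* (See [V18]) *A matrix with at most $n$ rows and columns, and independent centered entries in $[-2,2]$, has norm $O(\sqrt n)$ with probability at least $0.95$. The same holds for symmetric matrices.*

*(c)* ([S01]) *Let $m\in[-1,1]^n$ have sum $2k-n$, with $k$ an integer. There is a random $\xi\in\{\pm1\}^n$ with exactly $k$ positive entries, mean $m$, and $\operatorname{Cov}(\xi_u,\xi_v)\le0$ for $u\ne v$.*

The next lemma is a version of the classical random embedding of $\ell_2$ into $\ell_1$ [FLM77].

**Lemma 4** *Let $0<\delta<1$ and $M=\lceil128/\delta^2\rceil N$. There is $H\in\{\pm1\}^{M\times N}$ with $\|H\|=O(\sqrt M)$ and*
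$$(1-\delta)M\phi(v)\le\|Hv\|_1\le(1+\delta)M\phi(v)\qquad\text{for all }v.$$

**Proof:** Choose $H$ uniformly. Symmetrization and the contraction inequality [LT91] give
$$\mathbb E\sup_{\|v\|_2=1}\bigl|\|Hv\|_1-M\phi(v)\bigr|\le4\,\mathbb E\|H^T\mathbf 1\|_2\le4\sqrt{MN}.$$
With probability at least $1/2$, the supremum is at most $8\sqrt{MN}\le\delta M/\sqrt2$. Now apply Proposition 2(a) and (b). ∎

## 3 A Lower Bound for Semidefinite Programs

**Theorem 1** *There is $c>0$ such that the following holds for $n\ge1/c$ and $0<\epsilon\le c$. Every relaxation of MIN-BISECTION or MAX-CUT that is $\epsilon$-accurate on metrics with distances 1 and 2 has size at least $2^{c\min(n,1/\epsilon^2)}$.*

### 3.1 A Preliminary Bound for Sparse Systems

Only the statement of Lemma 6 is used after this subsection. Its proof rests on a two-point inequality in the spirit of matrix hypercontractivity [BCL94, BRW08]. We use the standard facts that $X\mapsto X^a$ is operator increasing for $0\le a\le1$ and operator decreasing for $-1\le a\le0$.

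**Lemma 5** *Let $1<\tau\le2$, $0<\rho\le1/2$, $\omega\ge1$ and $\omega^4\rho^2\le(\tau-1)/8$. If $G\pm P$ are psd, there is a psd matrix $\widehat G$ of twice the order such that*
$$(I,\;xI/\omega)\,\widehat G\,(I,\;xI/\omega)^T=G+x\rho P\quad(x=\pm1),$$
$$\operatorname{tr}\widehat G^\tau\le\tfrac12\operatorname{tr}(G+P)^\tau+\tfrac12\operatorname{tr}(G-P)^\tau .$$

**Proof:** Since $P$ vanishes on the kernel of $G$, we may assume $G\succ0$. Put $G_t=G+tP$, so that $(1-|t|)G\preceq G_t\preceq(1+|t|)G$. Let
$$F_t=G_t^{1/2},\qquad U=\tfrac12(F_\rho+F_{-\rho}),\qquad Z=\tfrac12(F_\rho-F_{-\rho}).$$
Then $\widehat G=(U,\omega Z)^T(U,\omega Z)$ satisfies the first identity.

The nonzero eigenvalues of $\widehat G$ are those of $G'=U^2+\omega^2Z^2=G+(\omega^2-1)Z^2$, and $G'\preceq\omega^2G$. Convexity of $X\mapsto\operatorname{tr}X^\tau$ gives
$$\operatorname{tr}\widehat G^\tau-\operatorname{tr}G^\tau\le\tau\operatorname{tr}\bigl((G'-G)G'^{\,\tau-1}\bigr)\le\tau\omega^4\operatorname{tr}(Z^2G^{\tau-1}).\tag{1}$$

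For $X\succ0$ with eigenvalues $\lambda_i$, write $P$ in an eigenbasis of $X$ and set
$$\Phi(X)=\sum_{i,j}P_{ij}^2(\lambda_i+\lambda_j)^{\tau-2}=\bigl\langle P,(X\otimes I+I\otimes X)^{\tau-2}P\bigr\rangle .$$
The second form shows that $\Phi$ is decreasing in $X$.

In an eigenbasis of $G_t$, the derivative $\dot F_t$ has entries $P_{ij}/(\sqrt{\lambda_i}+\sqrt{\lambda_j})$. For $|t|\le\rho$ we have $G\preceq2G_t$, so
$$\operatorname{tr}(\dot F_t^2G^{\tau-1})\le2^{\tau-1}\operatorname{tr}(\dot F_t^2G_t^{\tau-1})\le2^{\tau-1}\Phi(G_t)\le2\Phi(G).$$
Since $Z=\frac12\int_{-\rho}^\rho\dot F_t\,dt$, we get $\operatorname{tr}(Z^2G^{\tau-1})\le2\rho^2\Phi(G)$. Thus (1) is at most $\tau(\tau-1)\Phi(G)/4$.

Finally, let $\psi(t)=\operatorname{tr}G_t^\tau$. For $|t|<1$, again in an eigenbasis of $G_t$,
$$\psi''(t)=\tau\sum_{i,j}P_{ij}^2\frac{\lambda_i^{\tau-1}-\lambda_j^{\tau-1}}{\lambda_i-\lambda_j}\ge\tau(\tau-1)\Phi(G_t)\ge\tfrac12\tau(\tau-1)\Phi(G),$$
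where the quotient is read as a derivative if $\lambda_i=\lambda_j$. Hence $\frac12(\psi(1)+\psi(-1))-\psi(0)\ge\tau(\tau-1)\Phi(G)/4$. ∎

For $x\in\{\pm1\}^h$, write $x^S=\prod_{i\in S}x_i$. Given triples $e_1,\dots,e_m\subset[h]$ and $b\in\{\pm1\}^m$, let
$$\mathrm{val}_b(x)=\sum_jb_jx^{e_j},\qquad\mathrm{opt}(b)=\max_x\mathrm{val}_b(x).$$

**Lemma 6** *There is $\eta>0$ such that, for all large $h$, there are $m=\Theta(h)$ triples, with each element in $O(1)$ of them, for which every psd factorization of*
$$\mathcal S(b,x)=\mathrm{opt}(b)+\eta m-\mathrm{val}_b(x)$$
*has order $2^{\Omega(h)}$.*

**Proof:** *The system.* Let $\Delta$ be a large integer and $\eta=\Delta^{-1/2}$. Draw $\Delta h$ independent uniform triples. The probability that some $j$ of them cover at most $7j/4$ elements is at most
$$\binom{\Delta h}j\binom h{\lfloor7j/4\rfloor}\Bigl(\frac{7j}{4h}\Bigr)^{3j}\le\bigl(C\Delta(j/h)^{1/4}\bigr)^j,$$
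with $C$ absolute. For $\alpha=(10C\Delta)^{-4}$, these bounds sum to at most $1/9$ over $j\le\alpha h$. Outside this event, every set $E$ of at most $\alpha h$ triples satisfies $|\partial E|\ge|E|/2$, where $\partial E$ is the symmetric difference of its members.

Each triple meets at most $9\Delta$ others in expectation. Delete those that meet more than $72\Delta$. With probability at least $3/4$, at least half remain. Fix an outcome with both properties. By Hoeffding's inequality and a union bound, some $b$ has $|\mathrm{val}_b|\le2\sqrt{mh}\le3\eta m$ everywhere. Put $f=\mathrm{val}_b/m$ and $\theta=\max f+\eta\le4\eta$.

*A signed density,* following [G01, S08]. Let $L=\lfloor\alpha h/8\rfloor$ and $\mu(x)=\sum_{|S|\le2L}\mu_Sx^S$. Here $\mu_S=\prod_{j\in E}b_j$ if $S=\partial E$ for some $E$ with $|E|\le4L$, and $\mu_S=0$ otherwise. By expansion, such an $E$ is unique.

On sets of size at most $L$, the relation $\mu_{S\triangle T}\ne0$ is transitive, because $|E|\le8L$ and $|\partial E|\le2L$ force $|E|\le4L$. The signs multiply along the relation. So $(\mu_{S\triangle T})$ is block diagonal with psd blocks of rank one. Therefore
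$$\mathbb E\mu=\mathbb E\mu f=1,\qquad\mathbb E\mu g^2\ge0\ \text{ whenever }\deg g\le L.$$

*Smoothing a factorization.* Suppose $\mathcal S$ has a factorization of order $R\ge2$. Keep the rows $(b_jy^{e_j})_j$ for $y\in\{\pm1\}^h$. By Proposition 1(b),
$$\theta-f(xy)=\operatorname{tr}F(y)G(x),\qquad\|F\|,\|G\|\le R^{O(1)},$$
where $xy$ is the coordinatewise product. Let $\rho^3=5\eta$, and let $T_\rho$ multiply the Fourier coefficients of degree $j$ by $\rho^j$. Then
$$\theta-\rho^3f(xy)=\operatorname{tr}F(y)\,T_\rho G(x).\tag{2}$$

Take $\tau=30/29$ and define $\omega$ by $\omega^4\rho^2=(\tau-1)/8$, so that $\omega^2=\Theta(\Delta^{1/6})$. Apply Lemma 5 in the variable $x_1$, for each value of the other variables. This gives a psd matrix function of $x_2,\dots,x_h$. Apply the lemma to that function in $x_2$, and so on. The expected trace of the $\tau$-th power never increases.

We end with one psd matrix $\widehat G$, with $R\times R$ blocks $C_SC_T^T$ indexed by $S,T\subseteq[h]$, such that $\operatorname{tr}\widehat G^\tau\le R^{O(1)}$ and
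$$T_\rho G(x)=B(x)B(x)^T,\qquad B(x)=\sum_S\omega^{-|S|}x^SC_S .$$

Let $B_j$ be the part of $B$ of degree $j$. Let $\|\cdot\|_q$ denote the $L^q$ norm, over the cube, of the Frobenius norm. For $j>L$, Hölder's inequality for traces gives
$$\|B_j\|_2^2\le\omega^{-2j}\Bigl(R\binom hj\Bigr)^{1/30}(\operatorname{tr}\widehat G^\tau)^{1/\tau}\le R^{O(1)}\bigl(\omega^{-2}(8e/\alpha)^{1/30}\bigr)^j .$$
The last base is $O(\Delta^{2/15-1/6})$, which is below $1/12$ for large $\Delta$. Bonami's inequality $\|B_j\|_4\le3^{j/2}\|B_j\|_2$ holds for scalar functions [O14], and extends to vector-valued ones by Cauchy–Schwarz. Hence $B_>=\sum_{j>L}B_j$ satisfies $\|B_>\|_4\le R^{O(1)}2^{-L}$.

Put $B_\le=B-B_>$ and
$$X=BB^T-B_\le B_\le^T=B_>B^T+BB_>^T-B_>B_>^T .$$
Since $B$ is bounded pointwise by $R^{O(1)}$, we have $\|X\|_2\le R^{O(1)}2^{-L}$.

*Conclusion.* Multiply (2) by $\mu(xy)$ and average over $x$ and $y$. The left side gives $\theta-\rho^3\le-\eta$. On the right, $B_\le B_\le^T$ contributes a nonnegative amount, since for each $y$ it yields a sum of squares of polynomials of degree at most $L$. The contribution of $X$ is $\sum_S\mu_S\operatorname{tr}\widehat F(S)\widehat X(S)$, in terms of Fourier coefficients. By Parseval's identity its absolute value is at most $\|F\|_2\|X\|_2$. Thus $\eta\le R^{O(1)}2^{-L}$. ∎

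### 3.2 Proof of Theorem 1

We turn the gap $\eta m=\Theta(h)$ into a gap of order $h^{3/2}$, keeping $O(h)$ variables and bounded coefficients. To preserve $\mathcal S$, the encoding of $x$ must be independent of $b$ and must reproduce $\mathrm{val}_b(x)$ exactly.

#### 3.2.1 Part 1: A quadratic form

**Lemma 7** *There are $N=\Theta(h)$, vectors $z(x)\in\{\pm1\}^N$, and symmetric matrices $B_b$ with absolute row sums $O(1)$, such that*
$$z(x)^TB_bz(x)=\mathrm{val}_b(x),\qquad z^TB_bz\le\mathrm{opt}(b)\quad\text{for all }z\in\{\pm1\}^N.$$

**Proof:** We use the usual quadratization by penalties. For $e_j=\{a,a',a''\}$, introduce a sign $g_j$ and let $l_j=2g_j-x_a-x_{a'}+1$. If $g_j=\min(x_a,x_{a'})$ then $l_j=x_ax_{a'}$, and otherwise $|l_j|\ge3$. So
$$\Pi_b(x,g)=\sum_j\bigl(b_jl_jx_{a''}+1-l_j^2\bigr)\le\mathrm{val}_b(x),$$
with equality when every $g_j$ is the stated minimum.

Split $\Pi_b=\Pi^0+\Pi^1+\Pi^2$ by degree, and choose $C$ with $|\Pi^1|\le Ch$. Introduce $h$ further signs, with average $\bar s$, and consider
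$$\Pi^0+\bar s\,\Pi^1+\Pi^2-Ch(1-\bar s^2).$$
After spreading the constants over the diagonal, this is a quadratic form in $N=2h+m$ signs with absolute row sums $O(1)$. It equals $\Pi_b$ when $\bar s=1$, and is at most $\Pi_b$ when $\bar s\ge0$. The case $\bar s<0$ follows by negating all signs. ∎

#### 3.2.2 Part 2: Amplifying the gap

Embeddings of $\ell_2$ have been used before to transfer hardness between norms [RR06, BGG+19]. Here we apply one to a small perturbation of the identity, so that a nearly optimal response to $z$ can be chosen without knowing $b$.

**Lemma 8** *There are $M=\Theta(h)$, matrices $T_b\in[-2,2]^{M\times N}$ of norm $O(\sqrt h)$, numbers $\theta_b$, and vectors $y(x)\in[-1,1]^M$ such that:*

1. *the matrix $\bigl(\theta_b-y(x)^TT_bz(x)\bigr)$ is a positive multiple of $\mathcal S$;*
2. *$y^TT_bz\le\theta_b-\Omega(h^{3/2})$ for all $y\in[-1,1]^M$ and $z\in[-1,1]^N$.*

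**Proof:** Let $\zeta>0$ be a small constant. Take $H$ from Lemma 4 with $\delta=\zeta^2$, and set
$$T_b=H(I+\zeta B_b),\qquad a=\frac{M\phi(\mathbf 1)}N,\qquad\theta_b=(1-\delta)a\bigl(N+\zeta\,\mathrm{opt}(b)+\zeta\eta m\bigr).$$
The bounds on the entries and norm of $T_b$ follow from the row sums of $B_b$. Also $a\ge M/\sqrt{2N}$.

1. For a sign vector $z$, symmetry gives $\mathbb E[\operatorname{sgn}(\gamma\cdot z)\gamma]=\phi(\mathbf 1)z/N$. So $\phi(v)\ge\phi(\mathbf 1)(v\cdot z)/N$, and
$$\|Hv\|_1\ge(1-\delta)a\,(v\cdot z)\qquad\text{for all }v.$$
The left side is the support function of the compact convex set $H^T[-1,1]^M$. That set therefore contains $(1-\delta)az$. Choose $y(x)$ with $H^Ty(x)=(1-\delta)az(x)$. Then
$$\theta_b-y(x)^TT_bz(x)=(1-\delta)a\zeta\,\mathcal S(b,x).$$

2. By linearity we may assume that $z$ is a sign vector. Let $v=(I+\zeta B_b)z$. Then $\|v\|_\infty\le2$, and by Lemma 7,
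$$\sqrt N\,\|v\|_2\le\tfrac12(N+\|v\|_2^2)\le N+\zeta\,\mathrm{opt}(b)+O(\zeta^2N).$$
Proposition 2(a), applied to $v$ and to $\mathbf 1$, gives $\phi(v)\le\phi(\mathbf 1)\|v\|_2/\sqrt N+12$. Hence
$$y^TT_bz\le\|Hv\|_1\le(1+\delta)M\phi(v)\le(1-\delta)a\bigl(N+\zeta\,\mathrm{opt}(b)+O(\zeta^2N+\sqrt N)\bigr),$$
with an implied constant independent of $\zeta$. For $\zeta$ small and $h$ large, the error term is below $\zeta\eta m/2$. This leaves a gap $\Omega(ah)=\Omega(h^{3/2})$. ∎

#### 3.2.3 Part 3: Passing to cuts

**Lemma 9** *There are constants $c,C$ such that the following holds for $k\le n/2$ and $C\le h\le ck$. Let $Q$ have size at most $2^{ch}$ and contain all $(k,n-k)$ cuts. Then there are $Y\in Q$ with $\langle J,Y\rangle=(n-2k)^2$, and a symmetric $A$ with zero diagonal and entries in $[-1,1]$, such that $\|A\|\le Cn/\sqrt h$ and*
$$\langle A,Y\rangle\ge\max_{\xi\in\{\pm1\}^V}\xi^TA\xi+ck^2/\sqrt h .$$
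*If $k=n/2$, then $A$ can be taken to be a sign matrix.*

**Proof:** Intersect $Q$ with the hyperplane $\langle J,Y\rangle=(n-2k)^2$. This keeps all $(k,n-k)$ cuts and does not increase the size.

Let $t=\lfloor k/(M+N)\rfloor$. Give each row and each column of $T_b$ its own group of $2t$ points, with labels $\sigma_u=1$ on half of them and $\sigma_u=-1$ on the rest. For $u$ in the group of row $i$ and $v$ in the group of column $j$, set
$$(A_b)_{uv}=(A_b)_{vu}=\tfrac14\sigma_u\sigma_v(T_b)_{ij}.$$
All other entries are zero. Then $\|A_b\|=t\|T_b\|/2=O(n/\sqrt h)$. For every cut $\xi$ we have $\xi^TA_b\xi=2t^2\,y^TT_bz$, where $y$ and $z$ list the averages of $\sigma_u\xi_u$ over the groups.

Every pair of sign vectors $(y,z)$ arises from a $(k,n-k)$ cut: it bisects each group, and the ungrouped points make up the sizes. By convexity there is $Y_x\in Q$ with $\langle A_b,Y_x\rangle=2t^2\,y(x)^TT_bz(x)$ for all $b$.

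Suppose that $\langle A_b,Y\rangle\le2t^2\theta_b$ held on $Q$ for every $b$. Proposition 1(a) and Lemma 8(1) would then give a factorization of $\mathcal S$ of order at most $2^{ch}+1$, contrary to Lemma 6. So some $b$ and some $Y\in Q$ violate this inequality. By Lemma 8(2), $\langle A_b,Y\rangle$ exceeds every $\xi^TA_b\xi$ by $\Omega(t^2h^{3/2})=\Omega(k^2/\sqrt h)$. Thus $A=A_b$ proves the first assertion.

Now let $k=n/2$. Draw a sign matrix $A$ with independent entries above the diagonal and mean $A_b$. Put $X=\langle A-A_b,Y\rangle$. Since the means lie in $[-1/2,1/2]$, we have $\mathbb EX^4\le3(\mathbb EX^2)^2$. Unless $X$ vanishes identically, Cauchy–Schwarz and Hölder give
$$\Pr(X\ge0)\ge\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge\frac1{12}.$$
By Proposition 2(b), some outcome has both $X\ge0$ and $\|A-A_b\|=O(\sqrt n)$. The gap then decreases by $O(n^{3/2})$, which is at most half of it if $c$ is small. ∎

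#### 3.2.4 Part 4: The metrics

Take $A$ and $Y$ from Lemma 9, and let $0<\lambda<1$. For the distances $d(u,v)=1\pm\lambda A_{uv}$,
$$4\,\mathrm{COST}(Y)=n^2-\langle J,Y\rangle\pm\lambda\bigl(\langle A,J\rangle-\langle A,Y\rangle\bigr),$$
and the same formula holds for cuts.

With the plus sign, $Y$ is cheaper than every $(k,n-k)$ cut by at least $c\lambda k^2/(4\sqrt h)$. With the minus sign and $k=n/2$, its value exceeds that of every cut by the same amount, because $\langle J,\xi\xi^T\rangle\ge0=\langle J,Y\rangle$. In both cases $\mathrm{OPT}\le2kn$. So $Q$ has relative error at least
$$\frac{c\lambda k}{8n\sqrt h}.\tag{3}$$

Take $k=n/2$, a sign matrix $A$, and $\lambda=1/3$. After scaling, the distances are 1 and 2. For $h=\lfloor c'\min(n,\epsilon^{-2})\rfloor$ with $c'$ small, (3) exceeds $\epsilon$. This proves Theorem 1. ∎

## 4 A Matching Bound Based on Linear Programming

**Theorem 2** *For $0<\epsilon<1$, MIN-BISECTION and MAX-CUT have explicit linear relaxations of size $n^{O(1)}2^{O(\min(n,1/\epsilon^2))}$ that are $\epsilon$-accurate on all metrics.*

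The program is given in Figure 1. It contains every $(k,n-k)$ cut, since $\tilde E$ may be evaluation at that cut, and it has $O(n^54^s)$ inequalities. For MIN-BISECTION we use $k=n/2$. For MAX-CUT we use the convex hull of the union over $0\le k\le n$, which multiplies the size by $O(n)$ [B79]. Whenever an analysis calls for $s>n$, we use instead the exact polytope, of size at most $2^n$.

> 1. **Samples.** Let $2\le s\le n$. Take a prime $q\in[n,2n]$ and view $V$ as a subset of $\mathbb F_q$. The *samples* are the $q^2$ sequences $(i+jt)_{0\le t<s}$ with $i,j\in\mathbb F_q$. Entries outside $V$ are ignored.
> 2. **Variables.** A *window* is a set $S\cup T\cup\{u\}$, with $S,T$ samples and $u\in V$. There is a variable $\tilde E[x^I]$ for each subset $I$ of a window. Extend $\tilde E$ linearly to the functions on $\{\pm1\}^V$ spanned by these monomials.
> 3. **Constraints.** Require $\tilde E[1]=1$. For every window $U$, sample $S$, and assignment $\sigma$, require
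> $$\tilde E[\mathbf 1_{x_U=\sigma}]\ge0,\qquad\tilde E\Bigl[\mathbf 1_{x_S=\sigma}\Bigl(\sum_vx_v-2k+n\Bigr)\Bigr]=0.$$
> 4. **Output.** $Y_{uv}=\tilde E[x_ux_v]$.

Figure 1: A linear relaxation for $(k,n-k)$ cuts.

### 4.1 Proof of Theorem 2

Fix a feasible solution. On each window, $\tilde E$ is a true expectation. Choose a uniform sample $S$, and then an assignment $\sigma$ with probability $\tilde E[\mathbf 1_{x_S=\sigma}]$. Define
$$\tilde E'[f]=\frac{\tilde E[\mathbf 1_{x_S=\sigma}f]}{\tilde E[\mathbf 1_{x_S=\sigma}]},\qquad m=\tilde E'[x],\qquad\Gamma=Y-\mathbb E\,mm^T .$$
Any two points lie in a common sample. So $\tilde E'$ is defined on quadratic polynomials, and $|\tilde E'[x_ux_v]|\le1$. The vector $m$ lies in $[-1,1]^V$ and has sum $2k-n$.

**Lemma 10** *We have $\Gamma\mathbf 1=0$ and $\|\Gamma\|\le3n/s$. Each row of $\Gamma$ has Euclidean norm at most $\sqrt{6n/s}$.*

**Proof:** The constraints show that $Y\mathbf 1$ and $\mathbb E\,mm^T\mathbf 1$ both equal $(2k-n)\tilde E[x]$.

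Fix a unit vector $a\in\mathbb R^V$ and let $e_S(x)=\frac qs\sum_{v\in S}a_vx_v$, counting multiplicities. The entries of a sample are uniform and pairwise independent. So for each $x$, the estimator $e_S(x)$ has mean $a\cdot x$ and variance
$$g(x)=\bigl(q-(a\cdot x)^2\bigr)/s .$$
Moreover $|\tilde E[g]|\le(q+\|a\|_1^2)/s\le3n/s$.

Under $\tilde E'$, the estimator $e_S$ may be replaced by the constant $e_S(\sigma)$. Expanding the square gives
$$\tilde E'[(a\cdot x-e_S)^2]=\tilde E'[(a\cdot x-a\cdot m)^2]+(a\cdot m-e_S(\sigma))^2 .$$
Averaging over $\sigma$ and $S$, we get $a^T\Gamma a\le\tilde E[g]\le3n/s$.

Next let $T$ be an independent sample. Since $S\cup T$ lies in a window,
$$0\le\mathbb E\,\tilde E'[(e_T-a\cdot m)^2]=a^T\Gamma a+\tilde E[g]\le6n/s.\tag{4}$$
Thus $a^T\Gamma a\ge-3n/s$. Finally, $(\Gamma a)_u=\mathbb E\,\tilde E'[x_u(e_T-a\cdot m)]$. Cauchy–Schwarz on the window $S\cup T\cup\{u\}$, with (4), bounds this by $\sqrt{6n/s}$. ∎

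Let $o$ be a point with least total distance to the others. Put
$$r_u=d(u,o),\qquad K_{uv}=\tfrac12\bigl(r_u+r_v-d(u,v)\bigr).$$
Then $\sum_ur_u\le W/n$.

**Lemma 11** *There is a random $(k,n-k)$ cut whose expected value differs from $\mathrm{COST}(Y)$ by at most $|\langle K,\Gamma\rangle|+\kappa W/n$.*

**Proof:** Round $m$ to $\xi$ by Proposition 2(c), and let $\Sigma$ be the covariance matrix of $\xi$ given $m$. Its rows sum to zero and its off-diagonal entries are nonpositive. So $\sum_{v\ne u}|\Sigma_{uv}|\le1$. From $d(u,v)\le\kappa(r_u+r_v)$ we get $|\langle D,\Sigma\rangle|\le2\kappa W/n$.

Now $Y-\mathbb E\xi\xi^T=\Gamma-\mathbb E\Sigma$. Since $\Gamma\mathbf 1=0$, we also have $\langle D,\Gamma\rangle=-2\langle K,\Gamma\rangle$. The claim follows. ∎

By Lemmas 1 and 11, the relative error for either problem is
$$O\bigl(|\langle K,\Gamma\rangle|/W+1/s\bigr).\tag{5}$$
For any matrix $H$ with rows $H_u$, Lemma 10 gives
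$$|\langle H,\Gamma\rangle|\le\sqrt{6n/s}\,\sum_u\|H_u\|_2.\tag{6}$$
In a metric, $0\le K_{uv}\le\min(r_u,r_v)$. Hence $|\langle K,\Gamma\rangle|\le W\sqrt{6/s}$, and $s=O(1/\epsilon^2)$ proves Theorem 2. ∎

**Remark.** The schemes of [FKK04] sample with a bias that depends on the metric, which a fixed program cannot do. Passing from $D$ to $K$ is what makes uniform samples sufficient.

## 5 The Exponent in $\ell_p$

Fix $1\le p<\infty$. Constants may now depend on $p$, and the dimension is unrestricted. Let $\beta=1$ if $p\le2$, and $\beta=2p/(p+2)$ if $p>2$. The latter exponent is familiar from the eigenvalues of nuclear operators on $L_p$ (see [K86]).

**Theorem 3** *The following hold for both MIN-BISECTION and MAX-CUT.*

*(a) If $C\le n\le c\epsilon^{-\beta}$, every relaxation that is $\epsilon$-accurate on $\ell_p$ metrics, or on their $p$-th powers, has size $2^{\Omega(n)}$.*

*(b) The relaxations of Section 4, with size $n^{O(1)}2^{O(\epsilon^{-\beta})}$, are $\epsilon$-accurate on $\ell_p$ metrics if $p\le2$, and on their $p$-th powers if $p>2$.*

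*(c) If $p>2$, there is $\beta'<2$ such that size $n^{O(1)}2^{O(\epsilon^{-\beta'})}$ suffices for $\ell_p$ metrics.*

### 5.1 Approximating distances by inner products

For a matrix $H$, let $\gamma_2(H)$ be the infimum of $\max_u\|f_u\|\cdot\max_v\|g_v\|$ over all representations $H_{uv}=\langle f_u,g_v\rangle$ in Hilbert space. This is a norm, and it is submultiplicative for entrywise products.

**Lemma 12** *Let $p>2$ and $0<\delta\le1$. There are maps $f,g$ from $\ell_p$ to a Hilbert space such that $\|f(u)\|^2,\|g(u)\|^2\le C\delta^{1-p/2}\|u\|_p^p$ and*
$$\Bigl|\|u-v\|_p^p-\|u\|_p^p-\|v\|_p^p-\langle f(u),g(v)\rangle\Bigr|\le C\delta\bigl(\|u\|_p^p+\|v\|_p^p\bigr).$$

**Proof:** By taking direct sums, it suffices to treat one coordinate. Set $f(0)=g(0)=0$. For nonzero reals $a,b$, let $t=\ln|a/b|$ and $\sigma=\operatorname{sgn}(ab)$. Then
$$|a-b|^p-|a|^p-|b|^p=|ab|^{p/2}F_\sigma(t),\qquad F_\sigma(t)=|e^{t/2}-\sigma e^{-t/2}|^p-2\cosh(pt/2).$$
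Both $F_\sigma$ and $F'_\sigma$ are $O(e^{(p/2-1)|t|})$.

Multiply $F_\sigma$ by a cutoff that equals 1 for $|t|\le\ln(1/\delta)$ and falls linearly to 0 at $|t|=\ln(1/\delta)+1$. This changes $|ab|^{p/2}F_\sigma(t)$ by $O(\delta\max(|a|,|b|)^p)$.

The truncated function and its derivative have $L^2$ norm $O(\delta^{1-p/2})$. By Plancherel and Cauchy–Schwarz, its Fourier transform has $L^1$ norm $O(\delta^{1-p/2})$. Separate the parts even and odd in $\sigma$, and apply Fourier inversion. The truncated kernel becomes an integral of the products
$$(\operatorname{sgn}a)^j|a|^{p/2+i\omega}\cdot(\operatorname{sgn}b)^j|b|^{p/2-i\omega}\qquad(j\in\{0,1\},\ \omega\in\mathbb R)$$
against a measure of total variation $O(\delta^{1-p/2})$. This is the required inner product. ∎

**Lemma 13** *Let $p>2$ and $0<\delta<1/2$. For any $n$ points of $\ell_p$ with diameter at most 1, there is $H$ with $\gamma_2(H)\le\delta^{-C}$ and $\sum_{u,v}(d(u,v)-H_{uv})^2\le C\delta^2n^2$.*

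**Proof:** *One scale.* First consider points in the unit ball. We construct $H$ with $\gamma_2(H)\le\delta^{-C}$, whose error is at most $\delta$ when $1/9\le d\le1$ and at most 2 when $d<1/9$.

Let $Z=1-d^p$, with all operations entrywise. Apply Lemma 12 with parameters $4^{-j}$ and take successive differences. This gives $Z=\sum_{j\ge0}Z_j$, where $Z_j$ has entries bounded by $C4^{-j}$ and $\gamma_2(Z_j)\le C2^{pj}$.

For $d\le1$ we have $d=1-\sum_{l\ge1}c_lZ^l$, with $c_l\ge0$ and $\sum c_l=1$. Truncate this series at degree $L=O(\log(1/\delta))$. The result lies in $[0,1]$, and is within $(1-9^{-p})^L\le\delta/2$ of $d$ when $d\ge1/9$.

In each remaining $Z^l$, keep only the products $Z_{j_1}\cdots Z_{j_l}$ with $\sum j_i\le L'$. The dropped terms sum to at most $2^{-L'}(2C)^L$ in each entry. The kept terms have total $\gamma_2$ norm at most $(2C)^L2^{(p+1)L'}$. A suitable $L'=O(\log(1/\delta))$ gives $H$.

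*All scales.* Choose $\lceil\delta^{-2}\rceil$ landmarks independently and uniformly among the given points. Let $\rho(u)$ be the distance from $u$ to its nearest landmark. Call a pair *bad* if $d(u,v)<\max(\rho(u),\rho(v))$. A uniform $v$ is exchangeable with the landmarks, so $\Pr(d(u,v)<\rho(u))\le\delta^2$. Fix landmarks with at most $2\delta^2n^2$ bad pairs.

Divide the points into $O(\delta^{-2}\log(1/\delta))$ cells, according to the nearest landmark and the least radius $2^i\delta\ge\rho(u)$ with $i\ge0$. Consider two cells, with landmarks $z,z'$ and radii $a,a'$. Put $\Lambda=d(z,z')+a+a'\le5$. Both cells lie within $\Lambda$ of $z$, and all distances between them are at most $\Lambda$. On this block, use the one-scale construction centered at $z$ and scaled by $\Lambda$.

If $(u,v)$ is not bad, then
$$\Lambda\le d(u,v)+2a+2a'\le9\max(d(u,v),\delta).$$
So either $d(u,v)\ge\Lambda/9$ or $\Lambda\le9\delta$, and in both cases the error is $O(\delta)$. On bad pairs it is $O(1)$. Summing the $\gamma_2$ norms of the blocks completes the proof. ∎

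### 5.2 Proof of Theorem 3

(a) Suppose $Q$ has size at most $2^{ch}$, where $h=\lfloor cn/2\rfloor$ and $c$ is the constant of Lemma 9. That lemma, with $k=n/2$, gives a sign matrix $A$ of norm $O(\sqrt n)$. Apply Lemma 3 to $A$ for MIN-BISECTION, and to $-A$ for MAX-CUT. By (3), the relative error is
$$\Omega\bigl(n^{-1/2-1/\max(p,2)}\bigr)=\Omega(n^{-1/\beta}).$$
This exceeds $\epsilon$ in the stated range.

(b) We bound (5). If $H_{uv}=\langle f_u,g_v\rangle$, the bound on $\|\Gamma\|$ gives
$$|\langle H,\Gamma\rangle|\le\frac{3n}s\Bigl(\sum_u\|f_u\|^2\sum_v\|g_v\|^2\Bigr)^{1/2}.\tag{7}$$
For $p\le2$, the metric has negative type [S38], which means that $K$ is psd. Its trace is at most $W/n$. So $|\langle K,\Gamma\rangle|\le3W/s$, and $s=O(1/\epsilon)$ suffices.

For $p$-th powers with $p>2$, put the origin at $o$, so that $r_u=\|u\|_p^p$. Lemma 12 writes $-2K$ as a matrix of inner products plus an error. Split the error into a part bounded by $C\delta r_u$ and a part bounded by $C\delta r_v$. By (6), (7) and the symmetry of $\Gamma$,
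$$|\langle K,\Gamma\rangle|=O(W)\bigl(\delta^{1-p/2}/s+\delta/\sqrt s\bigr).$$
With $\delta=s^{-1/p}$ this is $O(Ws^{-1/\beta})$, so $s=O(\epsilon^{-\beta})$ suffices.

(c) Scale so that $\sum_ur_u=n$. Then $n^2\le W$. Let $0<\delta<1/2$, and call $u$ *far* if $r_u>\delta^{-2}$. There are at most $\delta^2n$ far points.

By the symmetry of $\Gamma$, the entries of $K$ that involve a far point can be collected into the far columns. Row $u$ then has at most $\delta^2n$ such entries, each at most $2r_u$. By (6) they contribute $O(\delta W/\sqrt s)$.

The remaining points have diameter at most $2\delta^{-2}$. On them, the matrix $(r_u+r_v)$ has $\gamma_2$ norm at most $2\delta^{-2}$. Apply Lemma 13 to these points, after scaling, with parameter $\delta^3$. The remaining block of $K$ becomes a matrix of $\gamma_2$ norm at most $\delta^{-C}$, plus one of Frobenius norm $O(\delta n)$. By (6) and (7),
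$$|\langle K,\Gamma\rangle|=O(W)\bigl(\delta^{-C}/s+\delta/\sqrt s\bigr).$$
Taking $\delta=\frac13s^{-1/(2C+2)}$ gives $\beta'=(2C+2)/(C+2)<2$. ∎

**Remark.** For MIN-BISECTION with $p\le2$, part (a) cannot be extended to all larger $n$. On the semidefinite relaxation $\{Y\succeq0,\ Y\mathbf 1=0\}$, the cost is at least $W/4$, since $K$ is psd. A random bisection has expected value $\frac n{n-1}\cdot\frac W4$. So this relaxation is $(1/n)$-accurate.

## 6 Extension to $(k,n-k)$ Metric MIN-PARTITIONING

When $k/n<\epsilon/2$, the scheme of [FKK04] simply cuts off the $k$ points with least total distance to the rest. Above that scale, the size of relaxations grows exponentially.

**Theorem 4** *Let $k\le n/2$, and suppose that $\nu=\min\{k,(k/\epsilon n)^2\}$ exceeds a sufficiently large constant. Every relaxation of $(k,n-k)$ MIN-PARTITIONING that is $\epsilon$-accurate on metrics with distances in $[1,2]$ has size $2^{\Omega(\nu)}$.*

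**Proof:** Apply Lemma 9 with $h=\lfloor c'\nu\rfloor$, and take $\lambda=1/3$ in Part 4. After scaling, the distances lie in $[1,2]$. For small $c'$, the error (3) exceeds $\epsilon$. ∎

## 7 Further research

We have not found the exact exponent for $\ell_p$ metrics with $2<p<\infty$. Our upper bound loses in taking the $p$-th root in Lemma 13, and we do not know how much of that loss is real. We also have no upper bound matching Theorem 4 when $k=o(n)$.
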